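# Late jobs with stochastic processing times: strong NP-hardness on two machines and in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker and Hoogeveen call a job stochastically on time if it meets its due date with at least a prescribed minimum success probability. They develop single-machine dynamic programming algorithms for four classes of independent processing times. They also point to two extensions: parallel machines, and maximizing the expected number of on time jobs, which they can handle if the job order is given. We show that both extensions are strongly NP-hard when the order is free. Our results hold for every fixed noise distribution with rational nonnegative mean, rational positive variance, and a finite exponential moment.

First, let each processing time be a deterministic part plus an independent copy of the noise. Then it is strongly NP-hard to decide whether all jobs can be stochastically on time on two identical machines, even if only two fixed minimum success probabilities occur.

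Second, maximizing the expected number of on time jobs on one machine is strongly NP-hard in each of the four classes, for every fixed common minimum success probability $y\in[0,1)$. For $y>0$ there is no fully polynomial time approximation scheme, unless P = NP. The case $y=0$ is the classical problem of minimizing the expected number of late jobs, with unit weights and deterministic due dates. For that case our result concerns exact optimization only.

**Keywords.** Scheduling, number of late jobs, stochastic processing times, minimum success probability, parallel machines, strong NP-hardness.

## 1 Introduction

A workshop that promises delivery dates has two things to settle: which orders to accept, and in which sequence to work on them. In the classical theory the second question answers itself. Suppose that job $J_j$ takes $p_j$ time units and is due at time $d_j$. If a set of jobs can be on time at all, then it is on time in order of nondecreasing due date (EDD-order). Only the selection remains, and Moore (1968) shows how to make it in $O(n\log n)$ time on one machine. For a fixed number of identical machines, the same order leads to a pseudo-polynomial algorithm in the style of Lawler and Moore (1969).

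When the processing times are random, a delivery date can only be promised with some probability. This model goes back to Balut (1973), and Kise and Ibaraki (1983) show that it is NP-hard. Van den Akker and Hoogeveen (2004) give each job its own *minimum success probability* $y_j$. They call $J_j$ *stochastically on time* if its completion time $C_j$ satisfies $P[C_j\le d_j]\ge y_j$.

They study four classes of processing times. Gamma distributions with a common scale, and negative binomial distributions with a common success rate, lead back to Moore's problem. For equally disturbed and for normally distributed processing times they assume *agreeable* data, meaning that some EDD-order has nonincreasing $y_j$. They then obtain a polynomial and a pseudo-polynomial algorithm, respectively. Trietsch and Baker (2008) extend the polynomial cases to all stochastically ordered processing times, which include the equally disturbed ones.

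Van den Akker and Hoogeveen propose to carry their method further in two directions. In their Section 5 they maximize the *expected* number of on time jobs in pseudo-polynomial time, provided that the order of the accepted jobs is prescribed. In their closing remark they suggest that the approach also applies to parallel machines. Their hardness results are all in the ordinary sense, which leaves room for pseudo-polynomial algorithms for both problems in full generality.

We show that no such algorithms exist, unless P = NP. We fix an arbitrary noise distribution with rational nonnegative mean, rational positive variance, and a finite exponential moment, and prove the following.

- With equally disturbed processing times, it is strongly NP-hard to decide whether all jobs can be stochastically on time on two identical machines. Any two distinct fixed rational values of $y_j$ in $(0,1)$ suffice (Theorem 4.1). For nonnegative noise, neither 'two' can be replaced by 'one'.
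- On one machine, maximizing the expected number of on time jobs is strongly NP-hard in all four classes, for each fixed rational common value $y_j=y\in[0,1)$. If $y>0$, there is no fully polynomial time approximation scheme (FPTAS) unless P = NP (Theorems 5.2 and 5.3).

The first result rests on a deterministic problem with machine-dependent due dates. Rosner and Tamir (2025) prove that maximizing the number of on time jobs with general machine-dependent due dates is APX-hard. Mor, Mosheiov, and Shabtay (2025) obtain pseudo-polynomial algorithms when such due dates belong to positions instead of jobs. We establish strong NP-hardness with two machines, where a job's two due dates differ by one of only two amounts.

For the expected number of late jobs, Boxma and Forst (1986) give optimality conditions in special cases. Kasperski and Zieliński (2017) list the complexity of the unit-weight problem as open when the processing times are described by an explicit list of scenarios. Our processing times are independent, so we do not settle that version. For independent processing times and unit weights we know of no earlier proof of strong NP-hardness.

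We treat the deterministic problem in Section 2. Section 3 specifies the distributions and collects the estimates that we need. The two-machine problem is the subject of Section 4, and the expected number of on time jobs that of Section 5. Section 6 contains some final comments.

## 2 A deterministic two-machine problem

Consider two machines $M_1$ and $M_2$ that work without idle time from time zero onwards.

**Shifted Due Dates.** We are given jobs with positive integral lengths $\ell_j$ and due dates $D_j$, a partition of the jobs into classes $A$ and $B$, and integers $\Delta_A<\Delta_B$ with $\Delta_B\ge1$. On $M_1$, job $j$ is due at $D_j$. On $M_2$, it is due at $D_j+\Delta_A$ or $D_j+\Delta_B$, according to its class. Can all jobs be on time?

Within each class the two machines have the same EDD-order. They differ only in how they merge the classes. We show that this is enough to encode the following NP-complete problem (Garey and Johnson, 1979).

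**Vertex Cover.** Given a graph with vertices $1,\dots,v$ and edges $E_0,\dots,E_{m-1}$, where $m\ge1$, and an integer $0\le k\le v$, is there a set of at most $k$ vertices that meets every edge?

We first outline the reduction. All jobs have almost the same length, so a due date is essentially a bound on a job's position. We perturb the lengths in such a way that the load of $M_1$ measures the slack in these bounds on *both* machines. A single due date then removes the slack. As a result, a choice made at the start of the schedule must be repeated in each of $m+1$ rounds. The first $m$ rounds check the edges, and the last one checks the size of the cover.

Put $R=2v$ and $H=(m+1)R$. We write the positions $1,\dots,H$ as
$$[r,i,b]=rR+2i-1+b\qquad(0\le r\le m,\ 1\le i\le v,\ b\in\{0,1\}),$$
and call $r$ the *round*. Each job $j$ has a *label* $s_j$ for $M_1$ and a label $s'_j$ for $M_2$. The $2H$ jobs are listed in Table 1.

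| Job | Range | Class | $s_j$ | $s'_j$ |
|---|---|---|---|---|
| $A_t$ | $1\le t\le H$, except $t=[0,i,0]$ | $A$ | $t$ | $t-R$ |
| $B_t$ | $1\le t\le H$ | $B$ | $t$ | $t$ |
| $B'_i$ | $1\le i\le v$ | $B$ | $[m,i,1]$ | $[m,i,1]$ |

*Table 1: The jobs and their labels*

We divide the positions into *blocks*. For each $i$, the positions $[0,i,0]$ and $[0,i,1]$ form a block on $M_1$, and the positions $[m,i,0]$ and $[m,i,1]$ form a block on $M_2$. Every other position is a block by itself. Put $u(t)=u'(t)=0$ for $t\le0$, and for $1\le t\le H$ define
$$u(t)-u(t-1)=\begin{cases}0&\text{if }t=[0,i,1],\\ v+1&\text{otherwise,}\end{cases}$$
$$u'(t)-u'(t-1)=\begin{cases}0&\text{if }t=[m,i,1],\\ (v+1)^2&\text{if }t=[r,i,1]\text{ with }r<m\text{ and }i\in E_r,\\ v+1&\text{otherwise.}\end{cases}$$
Thus $u$ and $u'$ are constant on the blocks of $M_1$ and $M_2$, respectively, and rise by at least $v+1$ from one block to the next.

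Let $g_j=1$ for the jobs $B_{[0,i,1]}$ and $g_j=0$ for all others. Define
$$\delta_j=u(s_j)-u'(s'_j)+g_j,\qquad \Theta=v^2+1+\sum_j|\delta_j|,\qquad L=5\Theta,\qquad \ell_j=L+\delta_j .$$
The total length of any $t$ jobs differs from $tL$ by at most $\Theta-v^2-1$.

For $x\in\{0,1\}^v$, a *standard schedule of $x$* assigns to $M_1$, for every $i$, the jobs
$$B_{[r,i,x_i]}\ \ (0\le r\le m),\qquad A_{[r,i,1-x_i]}\ \ (1\le r\le m),\qquad A_{[0,i,1]}.$$
It assigns the other jobs to $M_2$, and orders each machine by its own labels, with ties broken arbitrarily. Each machine then has $H$ jobs. Moreover, the position of each job is at most its label and lies in the same block as its label.

Let $\Lambda_r(x)$ be the total length of the first $(r+1)R$ jobs on $M_1$ in such a schedule. Over these jobs, the sum of the $u(s_j)$ does not depend on $x$, and the sum of the $g_j$ equals $\sum_i x_i$. Their positive labels $s'_j$ are the positions of rounds $0,\dots,r-1$ and the positions $[r,i,x_i]$, each occurring once. Hence
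$$\Lambda_r(x)-\Lambda_r(0)=\sum_{i=1}^v x_i\bigl(1-u'([r,i,1])+u'([r,i,0])\bigr).\tag{1}$$

We complete the instance by putting $\Delta_B=2\Theta$, $\Delta_A=2\Theta-RL$, and $D_j=D(s_j)$, where
$$D(t)=\begin{cases}\Lambda_r(0)-v^2-1&\text{if }t=(r+1)R\text{ with }r<m,\\ \Lambda_m(0)+k&\text{if }t=H,\\ tL+\Theta&\text{otherwise.}\end{cases}$$
The due date of job $j$ lies in $[s_jL-\Theta,\,s_jL+\Theta]$ on $M_1$ and in $[s'_jL+\Theta,\,s'_jL+3\Theta]$ on $M_2$. Since $L=5\Theta$, we have two facts.

(i) A job whose position exceeds its label is late.

(ii) Every other job is on time, except possibly a job on $M_1$ whose position and label both equal $(r+1)R$ for some $r$.

**Lemma 2.1** *A standard schedule of $x$ has no late job if and only if $\{i:x_i=1\}$ is a vertex cover of size at most $k$.*

**Proof.** The job in position $(r+1)R$ on $M_1$ has that label. By (ii), the schedule has no late job exactly when $\Lambda_r(x)\le D((r+1)R)$ for all $r$.

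Let $r<m$. Then no term in (1) is positive. If $x$ covers $E_r$, the sum is at most $1-(v+1)^2\le -v^2-1$. If it does not, each term is at least $-v$, and the sum is at least $-v^2$. So round $r$ passes exactly when $E_r$ is covered. For $r=m$ the sum in (1) equals $\sum_i x_i$, which must be at most $k$. ∎

**Lemma 2.2** *If some schedule has no late job, then some standard schedule has no late job.*

**Proof.** Take a schedule without late jobs, and let $t_j$ be the position of job $j$. By (i), each position is at most the corresponding label. Hence neither machine has more than $H$ jobs, and both have exactly $H$. The last job on $M_1$ has label $H$, so the load of $M_1$ is at most $\Lambda_m(0)+k$. This load equals
$$HL+\sum_{j\text{ on }M_1}\bigl(u(s_j)+g_j\bigr)+\sum_{j\text{ on }M_2}u'(s'_j)-\sum_{\text{all }j}u'(s'_j).$$
We subtract the same expression for a standard schedule of $x=0$. In that schedule each label may be replaced by the position, and all $g_j$ on $M_1$ vanish. This gives
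$$\sum_{j\text{ on }M_1}\bigl(u(s_j)-u(t_j)\bigr)+\sum_{j\text{ on }M_2}\bigl(u'(s'_j)-u'(t_j)\bigr)+\sum_{j\text{ on }M_1}g_j\le k.$$
Each difference is either zero or at least $v+1>k$. Therefore all differences are zero, and every job is in the block of its label.

Job $A_{[0,i,1]}$ has $s'_j\le0$, so it is on $M_1$. Its block has one other position, which is taken by exactly one of $B_{[0,i,0]}$ and $B_{[0,i,1]}$. Call this job $B_{[0,i,x_i]}$. The jobs $B'_i$ and $B_{[m,i,1]}$ are identical, and at most one of them is on $M_1$, so we may assume that $B'_i$ is on $M_2$.

Now let $1\le t\le H-R$. Position $t$ is a block of $M_2$, so exactly one of $B_t$ and $A_{t+R}$ is on $M_2$. Position $t+R$ is a block of $M_1$, so exactly one of $A_{t+R}$ and $B_{t+R}$ is on $M_1$. Consequently,
$$B_t\text{ is on }M_1\iff A_{t+R}\text{ is on }M_2\iff B_{t+R}\text{ is on }M_1.$$
By induction over the rounds, the assignment is that of a standard schedule of $x$. Blocks have at most two positions and no position exceeds its label, so the labels on each machine are nondecreasing. Hence the schedule is standard. ∎

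All numbers in the construction are polynomial in $v$ and $m$, and the problem belongs to NP. We conclude the following.

**Theorem 2.3** *Shifted Due Dates is strongly NP-complete.*

## 3 Stochastic processing times

Fix a random variable $X$, the *noise*, with mean $\mu\ge0$ and variance $\sigma^2>0$, such that $E[e^{h|X|}]<\infty$ for some $h>0$. It is not part of the input. So that the reductions are computable, we take $\mu$, $\sigma^2$, and all fixed probabilities to be rational.

Job $J_j$ has a positive integral parameter $p_j$ and a positive integral due date $d_j$. The processing times $\pi_j$ are independent and follow one of two models.

- In the *equally disturbed model*, $\pi_j$ is $p_j$ plus a copy of $X$. A normal $X$ gives normally distributed processing times with a common variance.
- In the *additive model*, $\pi_j$ is the sum of $p_j$ independent copies of $X$, and we require $\mu>0$. An exponential $X$ gives gamma distributions with a common scale. A geometric $X$ gives negative binomial distributions with a common success rate.

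Hardness in both models therefore implies hardness in all four classes of Van den Akker and Hoogeveen. As in their paper, all decisions are made at time zero. We call a problem strongly NP-hard if it is NP-hard when all $p_j$ and $d_j$ are bounded by a polynomial in the number of jobs.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $X$ and the fixed probabilities. In each construction, $C$ is a sufficiently large integral constant, and the hidden constants do not depend on it. We write $a\approx b$ to choose an integer $a$ with $|a-b|\le1$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Our main tool is Cramér's theorem on moderate deviations (Petrov, 1975, Chapter VIII; see also formula (1.1) of Chen, Fang, and Shao, 2013). Applied to $X$ and $-X$, it takes the following form.

**Theorem 3.1 (Cramér)** *Let $\Sigma_k$ be the sum of $k$ independent copies of $X$. There is a constant $a_0>0$ such that, for $|x|\le a_0k^{1/6}$, both*
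$$\frac{P[\Sigma_k\le k\mu+x\sigma\sqrt k]}{\Phi(x)}\qquad\text{and}\qquad\frac{P[\Sigma_k> k\mu+x\sigma\sqrt k]}{\Phi(-x)}$$
*are equal to $1+O\bigl((1+|x|^3)/\sqrt k\bigr)$.*

We also use the standard bounds on Mills' ratio,
$$x\le\varphi(x)/\Phi(-x)\le x+1/x\qquad(x>0).\tag{2}$$
They imply that the derivative of $\ln\Phi(x)$ is $O(1+|x|)$ on the whole real line.

Call a job *short* if $p_j=1$, and let $\nu>0$ be its expected processing time. For $y\in(0,1)$, let $f_y(k)$ be the smallest time by which $k$ consecutive short jobs are completed with probability at least $y$.

**Lemma 3.2** *Let $z=\Phi^{-1}(y)$. Then $f_y(k)=\nu k+z\sigma\sqrt k+O(1)$. In particular, $f_y$ is bounded from below, tends to infinity, and satisfies $f_y(k)\le f_y(N)+O(1)$ for $k\le N$.*

**Proof.** Apply Theorem 3.1 with $x=z\pm a/\sqrt k$. If $a$ is a large constant and $k$ is large, then the two probabilities lie on opposite sides of $y$. The finitely many other values of $k$ are absorbed in the $O(1)$ term. The remaining claims hold because $\nu k+z\sigma\sqrt k$ is a strictly convex quadratic function of $\sqrt k$. ∎

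## 4 NP-hardness on two machines

In this section the processing times are equally disturbed. Fix probabilities $0<y_B<y_A<1$, and put $z_A=\Phi^{-1}(y_A)$ and $z_B=\Phi^{-1}(y_B)$. We ask whether all jobs can be stochastically on time on two identical machines.

The idea is to make the machines differ in reliability. One machine starts with a single long job and accumulates hardly any variance. The other starts with many short jobs and accumulates a lot. On the second machine a job needs a safety margin that depends on its minimum success probability, and this creates the two shifts of Section 2.

Take an instance of Shifted Due Dates with $n$ jobs. Put
$$U=2Cn,\qquad S\approx\frac{(\Delta_B-\Delta_A)U}{(z_A-z_B)\sigma},\qquad N=S^2,\qquad T\approx\nu N+z_B\sigma S,$$
and fix a positive integer $\gamma\ge f_{y_B}(1)$. The jobs are listed in Table 2. For large $C$ all data are positive.

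| Job | $p_j-1$ | $d_j$ | $y_j$ |
|---|---|---|---|
| $N$ short jobs | $0$ | $T+U/2$ | $y_B$ |
| long job $G$ | $T+\Delta_BU$ | $T+\Delta_BU+\gamma$ | $y_B$ |
| main job $j$ $(j=1,\dots,n)$ | $U\ell_j$ | $T+\Delta_BU+UD_j+U/2$ | $y_A$ or $y_B$, by class |

*Table 2: The two-machine instance*

Suppose that $J_j$ is in position $k$ on its machine. Let $Q$ be the sum of the values $p_i-1$ over $J_j$ and its predecessors. Then $J_j$ is stochastically on time if and only if
$$Q+f_{y_j}(k)\le d_j.\tag{3}$$
By Lemma 3.2, $f_{y_j}(k)=O(n)$ if $k=O(n)$. For $k=N+O(n)$ it gives
$$f_{y_B}(k)=T+O(n),\qquad f_{y_A}(k)=T+(\Delta_B-\Delta_A)U+O(n).\tag{4}$$

We first determine the shape of any schedule in which all jobs are stochastically on time. Let $M_1$ be the machine that executes $G$.

If $G$ is in position $k$ and its predecessors contribute $Q'\ge0$ to $Q$, then (3) gives $Q'+f_{y_B}(k)\le\gamma$. By Lemma 3.2, both $k$ and $Q'$ are $O(1)$. So $G$ is preceded by $O(1)$ short jobs and by no main job.

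No short job follows $G$, since the left-hand side of (3) would be at least $T+U-O(1)>T+U/2$. Hence $M_2$ executes $N-O(1)$ short jobs, and the last of them is in position $N+O(n)$. If a main job preceded it, then by (4) the left-hand side of (3) would be at least $T+U-O(n)>T+U/2$. We conclude that on both machines the main jobs come last.

Now consider any schedule of this shape. Let $t_j$ be the sum of the lengths $\ell_i$ over main job $j$ and the main jobs before it on its machine. The left-hand side of (3) equals
$$\begin{cases}T+\Delta_BU+Ut_j+O(n)&\text{on }M_1,\\ T+Ut_j+O(n)&\text{on }M_2,\text{ for class }B,\\ T+(\Delta_B-\Delta_A)U+Ut_j+O(n)&\text{on }M_2,\text{ for class }A.\end{cases}$$
For large $C$, each error term is smaller than $U/2$ in absolute value. As $t_j$ is an integer, (3) is then equivalent to $t_j\le D_j$, to $t_j\le D_j+\Delta_B$, and to $t_j\le D_j+\Delta_A$, respectively. So a 'yes' for the stochastic instance implies a 'yes' for Shifted Due Dates.

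For the other direction, take a solution of Shifted Due Dates. Put $G$ in front on $M_1$ and all short jobs in front on $M_2$. The main jobs are stochastically on time by the equivalence just proved, and $G$ by the choice of $\gamma$. So are the short jobs, because $f_{y_B}(k)\le T+O(1)$ for all $k\le N$.

The number of jobs and all data are polynomial in the size and the numbers of the given instance. Theorem 2.3 now yields our first main result.

**Theorem 4.1** *Fix any noise as in Section 3 and any two distinct rational probabilities in $(0,1)$. With equally disturbed processing times, it is strongly NP-hard to decide whether all jobs can be stochastically on time on two identical machines, even if each $y_j$ equals one of these two probabilities.*

In particular, the theorem covers normal processing times with a common variance and $y_j\in\{0.90,0.95\}$. Since it concerns the question whether the optimum is zero, it also excludes any pseudo-polynomial algorithm with a finite approximation ratio for the number of late jobs, unless P = NP.

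None of the three ingredients of the theorem can be dropped. To see this, suppose that $X\ge0$ and that the required quantiles are available.

- On *one machine*, the problem is polynomial (Trietsch and Baker, 2008).
- With *one minimum success probability*, or more generally with agreeable data, the exchange argument in Theorem 3.5 of Van den Akker and Hoogeveen puts each machine in the same EDD-order. We can add the jobs in that order and record the number of jobs and the total parameter on each machine. This takes pseudo-polynomial time for any fixed number of machines.
- In the *additive model*, their adjusted due dates do not depend on the machine. The problem is then deterministic and pseudo-polynomially solvable for any fixed number of machines, whatever the values $y_j$ are.

## 5 Maximizing the expected number of on time jobs

We return to one machine and allow either model of Section 3. Fix a rational $y\in[0,1)$. A *sequence* lists the accepted jobs in order of execution. Its *value* is $\sum_jP[C_j\le d_j]$, taken over the accepted jobs, and it is *feasible* if every term is at least $y$. The task is to find a feasible sequence of maximum value.

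This is the problem of Section 5 of Van den Akker and Hoogeveen, with $y_j=y$ and without a prescribed order. If $y=0$, then appending the rejected jobs does no harm, and we are simply minimizing the expected number of late jobs. Our reductions read their answer from the sequence, so they never have to compare objective values.

### 5.1 Simulating a constant variance

We would like to work in an idealized setting, in which job $j$ has a real length $\lambda_j>0$ and a real, possibly negative, due date $\theta_j$. Its success probability should be $\Phi(\theta_j-c_j)$, where $c_j$ is the total length of these jobs up to and including $j$. A long initial run of short jobs has this effect. The point of the next lemma is that it never pays to break up that run to any significant extent.

**Lemma 5.1** *Let $K$ be an integer with $n\le K$, $\lambda_j\ge1/K$, $\sum_j\lambda_j\le1$, and $|\theta_j|\le K$ for $j=1,\dots,n$. Suppose that the $\lambda_j$ and $\theta_j$ can be approximated within $1/M$ in time polynomial in $K$ and $M$. In time polynomial in $K$ we can construct an instance with $n$ main jobs and a number of short jobs, with all data polynomial in $K$, such that the following holds for some number $V_0$.*

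*(a) If all short jobs are executed first, then they are stochastically on time and contribute $V_0$ to the value.*

*(b) In every sequence of value at least $V_0$, the short jobs contribute at most $V_0$. Moreover, for every accepted main job, $P[C_j\le d_j]$ and $P[C_j>d_j]$ equal $\Phi(\theta_j-c_j)$ and $\Phi(c_j-\theta_j)$, respectively, with relative error at most $1/K$.*

**Proof.** Fix an integer $\theta_0$ with $\Phi(\theta_0)>y$. Let $\alpha\in(0,1)$ be the minimum of $\varphi$ on $[\theta_0-1,\theta_0]$, and let $i_0=\lceil6K^2/\alpha\rceil$. Put $\kappa=1$ in the equally disturbed model and $\kappa=\mu$ in the additive model.

Let $S=CK^4$. We take $N=S^2$ short jobs with common due date $d_0\approx\nu N+\theta_0\sigma S$. Main job $j$ gets
$$p_j\approx\lambda_j\sigma S/\kappa,\qquad d_j\approx\nu N+\theta_j\sigma S.$$
Let $F_h$ be the success probability of the $h$-th short job when no main job precedes it, and let $V_0=\sum_{h=1}^NF_h$. Part (a) is trivial if $y=0$. Otherwise it follows from Lemma 3.2, because $\theta_0>\Phi^{-1}(y)$ and $S$ is large.

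For (b) we first derive an estimate. Consider $N-i$ short jobs, where $0\le i\le i_0$, together with some main jobs of total length $c\in[0,1]$. Their total processing time is a constant plus a sum of $N+O(S)$ copies of $X$. It has mean $\nu N+c\sigma S+O(K^2)$ and standard deviation $\sigma S+O(1)$.

Hence, for $j=0,\dots,n$, the due date $d_j$ lies $\theta_j-c+O(K^2/S)$ standard deviations above the mean. This number is $O(K)$, so Theorem 3.1 applies. Together with (2), it shows that the probabilities of meeting and of missing $d_j$ are
$$\Phi(\theta_j-c)\bigl(1+O(K^3/S)\bigr)\quad\text{and}\quad\Phi(c-\theta_j)\bigl(1+O(K^3/S)\bigr).\tag{5}$$
We choose $C$ so large that these relative errors are at most $\alpha/(4K)$.

Now take any sequence. Number the short jobs in order of execution, with the rejected ones last. Suppose that $r$ of them are rejected or preceded by a main job. These are the last $r$, and each of the others contributes exactly $F_h$.

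Let $h$ be one of the last $\min\{r,i_0\}$ indices. By (5), we have $F_h\ge\Phi(\theta_0)-\alpha/(4K)$. In our sequence, this job is either rejected or preceded by main jobs of total length at least $1/K$. In both cases it contributes at most
$$\Phi(\theta_0-1/K)+\frac{\alpha}{4K}\le\Phi(\theta_0)-\frac{3\alpha}{4K}\le F_h-\frac{\alpha}{2K}.\tag{6}$$

Any short job contributes at most $F_h$ plus the probability that some main job has a negative processing time. In both models, the Chernoff bound gives $P[\pi_j<0]\le e^{-\Omega(p_j)}$, and $p_j=\Omega(\sqrt S)$ for each main job. For large $C$, these extra terms therefore add up to at most $1$ over all $N$ short jobs.

If $r>i_0$, the value of the sequence is thus at most $V_0-3K+1+n<V_0$. So a sequence of value at least $V_0$ has $r\le i_0$. By (6), its short jobs contribute at most $V_0$. Each of its main jobs is preceded by at least $N-i_0$ short jobs, so (5) applies to it. ∎

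Note that (b) applies to every sequence that starts with all short jobs.

Both reductions below start from the following strongly NP-complete problem (Garey and Johnson, 1979).

**3-Partition.** Given $3m$ integers $a_i$ with $W/4<a_i<W/2$ and sum $mW$, can they be divided into $m$ groups of sum $W$ each?

We use $n=4m$ main jobs: an *item* of size $\ell_i=a_i$ for each integer, and $m$ *separators* of a common size $\ell_k=b$. The index $i$ always refers to an item and $k=1,\dots,m$ to a separator. Let $t_j$ be the total size of the main jobs up to and including $j$, and put
$$\tau_k=k(W+b),\qquad L=m(W+b).$$
Call an order of all main jobs *perfect* if $t_k=\tau_k$ for every separator. A perfect order exists if and only if the answer to 3-Partition is 'yes', and it is easy to recognize one. It therefore suffices to show that, for a 'yes' instance, every optimal sequence executes all main jobs in a perfect order. We compare with the *reference sequence*, which consists of all short jobs followed by a perfect order.

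### 5.2 A positive minimum success probability

Let $y>0$. We arrange that the objective is almost linear and that the minimum success probability acts as a deadline for the separators. We can then use the classical device for total weighted completion time with deadlines, in which the weights of the items are proportional to their sizes (Lenstra, Rinnooy Kan, and Brucker, 1977).

Put $z=\Phi^{-1}(y)$, $z^*=|z|+1$, and $\omega=\varphi(z^*)/W$. Let $b=b_0W$ for a fixed integer $b_0\ge2\varphi(z)/\varphi(z^*)$, so that $\omega b\ge2\varphi(z)$. With $\varepsilon=1/(CnL^2)$, we apply Lemma 5.1 to
$$K=\varepsilon^{-2},\qquad\lambda_j=\varepsilon\ell_j,\qquad\theta_i=\sqrt{(z^*)^2+2\ln(W/a_i)},\qquad\theta_k=z+\varepsilon(\tau_k+\tfrac12).$$
Observe that $\theta_i\ge z+1$ and $\varphi(\theta_i)=\omega a_i$.

Consider a sequence of value at least $V_0$. By Lemma 5.1(b) and Taylor's theorem, the success probabilities of an accepted item and an accepted separator are
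$$\Phi(\theta_i)-\varepsilon\omega a_it_i+O(\varepsilon^2L^2)\qquad\text{and}\qquad y+\varepsilon\varphi(z)(\tau_k+\tfrac12-t_k)+O(\varepsilon^2L^2).\tag{7}$$
Write $\eta=\varepsilon\varphi(z)$. For large $C$, each error term is at most $\eta/(8n)$ in absolute value. Then every accepted item is stochastically on time, and an accepted separator is so exactly when $t_k\le\tau_k$.

Suppose that all main jobs are accepted. The sum $\sum_j\ell_jt_j=\frac12(L^2+\sum_j\ell_j^2)$ does not depend on their order. We use it to eliminate $\sum_ia_it_i$ from the total of (7). Up to an error of at most $\eta/8$, the main jobs then contribute
$$V_1-\varepsilon\bigl(\omega b-\varphi(z)\bigr)\sum_{k=1}^m(\tau_k-t_k),\tag{8}$$
where $V_1$ does not depend on the order.

Assume that the answer to 3-Partition is 'yes'. The reference sequence is feasible, and its value is at least $V_0+V_1-\eta/8$. Its value is also at least $V_0+y$. Take any feasible sequence whose value is within $\eta/2$ of the optimum. For large $C$ this value exceeds $V_0$, so Lemma 5.1(b) and (7) apply.

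Each accepted main job has a success probability within $O(\varepsilon L)$ of its probability in the reference sequence. If a main job were rejected, the loss compared with the reference sequence would be at least $y-O(n\varepsilon L)=y-O(1/C)>\eta/2$. Hence all main jobs are accepted.

Feasibility gives $t_k\le\tau_k$ for all $k$. If one of these inequalities were strict, then by (8) the value would be at most $V_0+V_1-7\eta/8$. This is at least $3\eta/4$ below the optimum, so the order is perfect.

The optimum is at most the number of jobs, and both this number and $1/\eta$ are polynomial in $m$ and $W$. An FPTAS would therefore find a sequence within $\eta/2$ of the optimum in polynomial time. We have shown the following.

**Theorem 5.2** *Fix any noise and either model as in Section 3, and any rational $y\in(0,1)$. On one machine, finding a feasible sequence that maximizes the expected number of on time jobs is strongly NP-hard. Unless P = NP, the problem has no FPTAS.*

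### 5.3 No minimum success probability

For $y=0$ there are no deadlines, and the objective itself must hold the separators in place. We use the two tails of $\Phi$. The items are almost certainly late, and their success probabilities decrease exponentially with time. The separators are almost certainly on time, and their failure probabilities increase exponentially. The two effects combine into a hyperbolic cosine with its minimum at $\tau_k$.

Take $b=1$ and $\varepsilon=1/L$, and note that $n\le L$. Define
$$w_i=e^{\varepsilon a_i}-1,\qquad w_k=(e^\varepsilon-1)e^{-2\varepsilon\tau_k}.$$
All these numbers lie between $e^{-2}/L$ and $2$. With $Z=CL^3$, we apply Lemma 5.1 to
$$K=Z^2,\qquad\lambda_j=\frac{\varepsilon\ell_j}{Z},\qquad\theta_i=-Z+\frac{\ln w_i}{Z},\qquad\theta_k=Z-\frac{\ln w_k}{Z}.$$
For $|s|=O(L)$, the bounds (2) give
$$\ln\frac{\Phi(-Z+s/Z)}{\Phi(-Z)}=\int_{Z-s/Z}^{Z}\frac{\varphi(x)}{\Phi(-x)}\,dx=s+O(L^2/Z^2).\tag{9}$$

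Consider a sequence of all jobs with value at least $V_0$. We use Lemma 5.1(b) and (9), with $s=\ln w_i-\varepsilon t_i$ for an item and $s=\ln w_k+\varepsilon t_k$ for a separator. Up to a relative error of $O(L^2/Z^2)$, item $i$ is on time with probability $\Phi(-Z)w_ie^{-\varepsilon t_i}$, and separator $k$ is late with probability $\Phi(-Z)w_ke^{\varepsilon t_k}$.

There are at most $L$ main jobs, and each factor $w_je^{\pm\varepsilon t_j}$ is $O(1)$. Hence the main jobs contribute
$$m+\Phi(-Z)\Bigl(\Psi+O\bigl(C^{-2}L^{-3}\bigr)\Bigr),\qquad\text{where }\ \Psi=\sum_iw_ie^{-\varepsilon t_i}-\sum_kw_ke^{\varepsilon t_k}.\tag{10}$$

As in scheduling with discounted costs (Rothkopf, 1966), the following sum over all main jobs telescopes, whatever their order:
$$\sum_j(e^{\varepsilon\ell_j}-1)e^{-\varepsilon t_j}=\sum_j\bigl(e^{-\varepsilon(t_j-\ell_j)}-e^{-\varepsilon t_j}\bigr)=1-e^{-1}.$$
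We use this identity to eliminate the items from $\Psi$, and obtain
$$\Psi=1-e^{-1}-2(e^\varepsilon-1)\sum_{k=1}^me^{-\varepsilon\tau_k}\cosh\bigl(\varepsilon(t_k-\tau_k)\bigr).$$
All perfect orders have the same value of $\Psi$. In any other order, some $t_k-\tau_k$ is a nonzero integer, and $\Psi$ is smaller by at least
$$2(e^\varepsilon-1)e^{-1}(\cosh\varepsilon-1)\ge e^{-1}L^{-3}.$$
For large $C$ this is more than twice the error term in (10).

Assume that the answer to 3-Partition is 'yes'. Take an optimal sequence and append any rejected jobs, which keeps it optimal. Its value is at least that of the reference sequence, and hence at least $V_0$. By Lemma 5.1(b), its short jobs contribute no more than in the reference sequence. Its main jobs must then contribute at least as much as they do there, so their order is perfect. This proves our last result.

**Theorem 5.3** *Fix any noise and either model as in Section 3. On one machine, with unit weights and deterministic due dates, finding a sequence that minimizes the expected number of late jobs is strongly NP-hard. In particular, this holds for gamma distributions with a common scale, for negative binomial distributions with a common success rate, and for normal distributions with a common variance.*

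The factor $\Phi(-Z)$ in (10) is exponentially small. Theorem 5.3 therefore excludes exact pseudo-polynomial algorithms, unless P = NP, but it says nothing about an FPTAS.

## 6 Concluding remarks

The algorithms of Van den Akker and Hoogeveen need an order in which to add the jobs. We have seen that this need is inherent in both extensions that they propose. For the expected number of on time jobs, the prescribed order cannot be dropped in any of their four classes. This includes the gamma and negative binomial classes, for which the number of stochastically late jobs can be minimized in $O(n\log n)$ time. On a fixed number of parallel machines with nonnegative noise, their approach does work for additive processing times and for agreeable data. For equally disturbed processing times, two machines and two minimum success probabilities already rule it out.

The difficulty does not come from complicated distributions or from evaluating probabilities. A fair coin flip added to each processing time gives all three hardness results, and in that case every relevant probability is a binomial sum.

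Two questions remain. The first is whether the problem of Theorem 5.3 has an FPTAS. The second is whether the two-machine problem stays strongly NP-hard if the disturbances are replaced by a fixed noise with infinite variance, for which the estimates of Section 3 fail.

## References

J.M. van den Akker and J.A. Hoogeveen (2004). Minimizing the number of late jobs in case of stochastic processing times with minimum success probabilities. Report UU-CS-2004-067, Utrecht University. Journal version: *Journal of Scheduling* 11 (2008), 59–69. Section and theorem numbers refer to the report.

S.J. Balut (1973). Scheduling to minimize the number of late jobs when set-up and processing times are uncertain. *Management Science* 19, 1283–1288.

O.J. Boxma and F.G. Forst (1986). Minimizing the expected weighted number of tardy jobs in stochastic flow shops. *Operations Research Letters* 5, 119–126.

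L.H.Y. Chen, X. Fang, and Q.-M. Shao (2013). From Stein identities to moderate deviations. *Annals of Probability* 41, 262–293.

M.R. Garey and D.S. Johnson (1979). *Computers and Intractability*. Freeman.

A. Kasperski and P. Zieliński (2017). Risk averse single machine scheduling: complexity and approximation. arXiv:1712.03371.

H. Kise and T. Ibaraki (1983). On Balut's algorithm and NP-completeness for a chance-constrained scheduling problem. *Management Science* 29, 384–388.

E.L. Lawler and J.M. Moore (1969). A functional equation and its application to resource allocation and sequencing problems. *Management Science* 16, 77–84.

J.K. Lenstra, A.H.G. Rinnooy Kan, and P. Brucker (1977). Complexity of machine scheduling problems. *Annals of Discrete Mathematics* 1, 343–362.

J.M. Moore (1968). An n job, one machine sequencing algorithm for minimizing the number of late jobs. *Management Science* 15, 102–109.

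B. Mor, G. Mosheiov, and D. Shabtay (2025). Scheduling problems on parallel machines with machine-dependent generalized due-dates. *Annals of Operations Research* 347, 1455–1471.

V.V. Petrov (1975). *Sums of Independent Random Variables*. Springer.

S. Rosner and T. Tamir (2025). Throughput maximization in a scheduling environment with machine-dependent due-dates. *ATMOS 2025*, OASIcs 137, article 5.

M.H. Rothkopf (1966). Scheduling independent tasks on parallel processors. *Management Science* 12, 437–447.

D. Trietsch and K.R. Baker (2008). Minimizing the number of tardy jobs with stochastically-ordered processing times. *Journal of Scheduling* 11, 71–73.
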